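\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{How Well Can Capped Charging Prices Balance Competing Electric Fleets?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulated charging prices are the same for all customers and confined to a band. Choosing them so that competing ride-hailing fleets spread as desired over $m$ stations is a non-convex Stackelberg problem, so far treated by grid search, local descent and learning. We determine how well it can be solved in the quadratic charging game of Maljkovic, Nilsson and Geroliminis. Suppose that, at every station, the energy demands per vehicle of the $m_c$ companies differ by a factor of at most $m_c/(m_c-1)$. Then a decentralized controller that observes only station loads converges to a global minimizer of the total absolute imbalance, and this minimum can be computed to any accuracy in polynomial time. For every larger factor the problem is NP-hard. Under the same bound on demands, the best polynomial-time approximation ratio for the unweighted quadratic imbalance is $\Theta(m)$, unless $\mathrm{P}=\mathrm{NP}$. We then allow bounded session fees that extend the band to $K$ tiers, keeping the best fee-free prices as the benchmark. For every fixed fee budget, if the vehicles' reach is private, the best ratio attainable with polynomially many price experiments is $\Theta(m^{1/K})$. Both ratios follow from bounds for arbitrary symmetric norms. The lower bounds are proved for fleets with exact reachability constraints.
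\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lectric} ride-hailing fleets share public charging stations, and their operators favor the stations close to profitable demand. A city or a grid operator that wants a different distribution has to obtain it through prices. In practice, these prices must treat all companies alike and stay within a regulated band, so the desired distribution may be out of reach. The question is then how close to it the authority can get.

Maljkovic, Nilsson and Geroliminis~\cite{source} model the competition for stations as a quadratic aggregative game. They implement the authority's optimum with feedback prices that are company-specific, are not confined to a band, and depend on disclosed cost data. As the natural alternative, they pose the Stackelberg problem of choosing one price per station in $[0,\pmax]$, and they treat it by grid search. Later work computes local solutions~\cite{local} or learns prices from observed loads~\cite{learn,noregret}. To our knowledge, it has remained open how close to the global optimum one can get with effort polynomial in the number of stations.

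Several lines of work are related. Restricted tolls have been studied for minimizing total delay in routing games~\cite{hoefer,bonifaci,harks}. Rest points of price adjustment within a band go back to Dr\`eze~\cite{dreze}. Closest to our first result, Agner, Rantzer and coauthors show that saturated decentralized integral control minimizes a weighted sum of absolute errors in monotone resource-sharing networks~\cite{agner1,agner2}. The one-tier case of Theorem~\ref{th:main} is a version of that principle. Our contribution on this point is to find when the charging game is monotone and to extend the principle to several tiers. We also use a comparison argument familiar from demand inversion~\cite{berry}, the link between monotonicity and $\ell_1$-nonexpansiveness~\cite{crandall}, threshold descriptions of symmetric norms~\cite{swamy}, and hidden-set constructions for query lower bounds~\cite{svitkina}. Giving an algorithm more resources than its benchmark is a standard form of analysis, see, e.g.,~\cite{roughgarden}.

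For $m$ stations and $m_c$ companies, our results are as follows.
\begin{itemize}
\item We find the boundary of tractability for the total absolute imbalance. It can be minimized globally when energy demands per vehicle differ between companies by a factor of at most $m_c/(m_c-1)$. For any larger factor this is NP-hard.
\item Under this bound on demands, the same prices approximate the unweighted quadratic objective within a factor $m$. A factor $cm$, for an absolute constant $c>0$, is NP-hard even for one company with known data.
\item Under the same bound, session fees that provide $K$ price tiers give a factor $O(m^{1/K})$ against the best fee-free prices, for fixed $K$. When the vehicles' reach is private, no procedure with polynomially many price experiments improves this order. For the largest deviation at a station, two tiers already match the benchmark.
\end{itemize}
The upper bounds hold for the admissible sets of~\cite{source} as well as for exact reachability constraints. The lower bounds and the running-time statements use the latter.

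Section~\ref{sec:model} introduces the model. Section~\ref{sec:control} presents the controller and its guarantees, and Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:case} specializes both to the quadratic objective, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}
For $z\in\R^m$ and an index set $U$, let $z(U)=\sum_{j\in U}z_j$. We write $a^+=\max\{a,0\}$, and $\one$ is the all-one vector. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. We scale it so that coordinate vectors have norm one, which gives $\norm{z}_\infty\le\norm{z}\le\norm{z}_1$.

We use two facts on majorization~\cite{marshall}. Suppose that, for every $k$, the sum of the $k$ largest entries of $z$ is at most that of $z'$. Then $\norm{z}\le\norm{z'}$ for every symmetric norm if the two vectors have the same sum, and also if both are nonnegative.

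\section{System model}\label{sec:model}

Let $\mc M=\{1,\dots,m\}$, $m\ge2$, be the set of stations and $\mc C$ the set of $m_c$ companies. Company $i$ has $N_i$ vehicles to charge, and $N=\sum_iN_i$. The set of its vehicles that can reach station $j$ is $\mc F^i_j$. It chooses an allocation $y^i\in\mc Y_i\subseteq\R^m_+$, and the station loads are $\sigma=\sum_iy^i$. The \emph{exact reachability set} is
\begin{equation}\label{eq:hall}
\mc Y_i=\Big\{y\ge0:\ y(\mc M)=N_i,\ \ y(S)\le g_i(S)\ \text{for all }S\subseteq\mc M\Big\},\qquad g_i(S)=\Big|\bigcup_{j\in S}\mc F^i_j\Big| .
\end{equation}
By Hall's theorem, it consists of the loads of all fractional assignments of vehicles to reachable stations.

More generally, we allow $\mc Y_i$ to be any submodular base polytope with total $N_i$. We only use the exchange property of such polytopes~\cite[Ch.~4]{murota}: if $y,y'\in\mc Y_i$ and $y_j>y'_j$, there is a station $k$ with $y_k<y'_k$ such that a small amount can feasibly be moved from $j$ to $k$ in $y$, and from $k$ to $j$ in $y'$.

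\begin{remark}
The admissible sets of~\cite{source} impose $y(S)\le(g_i(S)-|S|)^+$ on the proper subsets $S$. If such a set is nonempty, the constraint on $\mc M\setminus S$ forces $y(S)>0$ for every nonempty proper $S$. The positive part and the nonnegativity constraints are then redundant. The remaining bounds are submodular on crossing pairs, so they define a base polytope~\cite[Sec.~2.3]{fujishige}.
\end{remark}

\subsection{Central authority's objective}
The central authority, called the government, has a target $\hat N\in\R^m_+$ with $\hat N(\mc M)=N$. The \emph{imbalance} $z=\sigma-\hat N$ therefore sums to zero. The government minimizes $\norm{z}$ for a symmetric norm. The objective $J_G=\frac12z^TA_Gz$ of~\cite{source}, with $A_G$ diagonal and positive definite, is treated in Section~\ref{sec:case}.

A \emph{tariff} $(p,\varphi)$ sets an energy price $p_j$ and a session fee $\varphi_j$ at each station. Both are the same for all companies.

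\subsection{Company's objective}
Company $i$ minimizes
\begin{equation}\label{eq:cost}
J^i=\sum_{j\in\mc M}y^i_j\big(q_j\sigma_j+c_{ij}+r_{ij}p_j+\varphi_j\big).
\end{equation}
Here $q_j>0$ is the queuing coefficient, $r_{ij}>0$ is the energy demand per vehicle, and $c_{ij}\in\R$ collects the remaining costs and revenues. For $\varphi=0$ this is the fixed-price game of~\cite{source}, in whose notation $y^i=N_ix^i$, $q_j=Q_{jj}$, $r_{ij}=(D_i)_{jj}/N_i$ and $c_{ij}=(f_i)_j/N_i-q_jM_j$. If company $i$ cannot reach station $j$, the value of $r_{ij}$ is immaterial and may be chosen freely.

The marginal costs
\begin{equation}\label{eq:mu}
\mu_{ij}=q_j(\sigma_j+y^i_j)+c_{ij}+r_{ij}p_j+\varphi_j
\end{equation}
are the partial derivatives of the strictly convex function $\sum_j\frac{q_j}{2}\big(\sigma_j^2+\sum_i(y^i_j)^2\big)$ plus a linear term. The game thus has a unique Nash equilibrium, which minimizes this potential and is continuous in the tariff. We denote its imbalance by $z(p,\varphi)$. Adding the same constant to all fees does not change it. Under~\eqref{eq:hall}, every fractional assignment that realizes the equilibrium sends each vehicle only to reachable stations of least marginal cost.

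\subsection{Problem formulation}
The benchmark is the value of the Stackelberg problem with a price cap $\pmax>0$,
\begin{equation}\label{eq:opt}
\OPT=\min_{p\in[0,\pmax]^m}\norm{z(p,0)} .
\end{equation}
Given a \emph{fee budget} $\Phi\ge0$, a tariff is \emph{admissible} if $p\in[0,\pmax]^m$ and $\varphi\in[0,\Phi]^m$. The original problem has $\Phi=0$. With $\bar r_j=\max_ir_{ij}$, define the fee step $F$ and the number of tiers $K$ by
\begin{equation}\label{eq:F}
F=\pmax\max_{j}\Big(\bar r_j+\sum_{i\in\mc C}(\bar r_j-r_{ij})\Big),\qquad K=1+\lfloor\Phi/F\rfloor .
\end{equation}
If all $r_{ij}$ are equal, the budget $\Phi=(K-1)F$ is equivalent to making the price band $K$ times wider.

In an \emph{experiment}, the government posts an admissible tariff and observes the equilibrium loads. Besides the norm and the tariff bounds, our procedures know only $\hat N$, $F$ and $q_{\min}=\min_jq_j$.

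\begin{definition}[Approximation ratio]
A procedure \emph{achieves ratio} $R$ if, given $\varepsilon\in(0,1]$, it returns an admissible tariff with $\norm{z}\le R\cdot\OPT+\varepsilon$. It is \emph{efficient} if its number of experiments is polynomial in $m$, $K$ and $\log\big(2+(N+F/q_{\min})/\varepsilon\big)$.
\end{definition}

Statements about running time refer to rational data and to exact reachability sets given by a list of vehicles. Polynomial time means polynomial in the input length and in $\log(1/\varepsilon)$. The upper bounds need one assumption.

\begin{assumption}\label{as:1}
For every station $j$, $(m_c-1)\max_ir_{ij}\le m_c\min_ir_{ij}$.
\end{assumption}

This always holds for one company. For three companies, it allows demands at a station to differ by $50\%$. It does not restrict differences between stations.

\section{Price control -- tiered mechanism}\label{sec:control}

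\subsection{Response of the fleets}
A higher price at one station shortens its queue, which can attract a company that buys little energy. The loads of other stations may then fall. The next proposition rules this out when the payment increases lie in the convex cone
\[
\mc D=\Big\{d\in\R^{\mc C}:\ \sum_id_i\le(m_c+1)\min_id_i\Big\}.
\]
Equivalently, $d\in\mc D$ if $\sum_i(d_i-\min d)\le\min d$.

\begin{proposition}\label{prop:subs}
Let a change of tariff increase $r_{ij}p_j+\varphi_j$ by $d_{ij}$, where $(d_{ij})_{i\in\mc C}\in\mc D$ for every $j$. Then the change of the equilibrium loads satisfies
\[
q_j\,\Delta\sigma_j\ge-\min_id_{ij}\qquad\text{for every }j\in\mc M .
\]
In particular, a station whose tariff is unchanged does not lose load.
\end{proposition}
\begin{proof}
Let $\omega_{ij}=d_{ij}+q_j\Delta\sigma_j$ and $\omega=\min_{i,j}\omega_{ij}$. We have to show that $\omega\ge0$. By~\eqref{eq:mu}, $\Delta\mu_{ij}=\omega_{ij}+q_j\Delta y^i_j$.

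We claim that $\Delta\mu_{ij}\ge\omega$ for all $i,j$. This is clear if $\Delta y^i_j\ge0$. Otherwise, the exchange property gives a station $k$ with $\Delta y^i_k>0$ such that company $i$ can move load from $j$ to $k$ in the old equilibrium and from $k$ to $j$ in the new one. Optimality gives $\mu_{ij}\le\mu_{ik}$ before the change and $\mu_{ij}\ge\mu_{ik}$ after it. Hence $\Delta\mu_{ij}\ge\Delta\mu_{ik}\ge\omega$.

The claim says that $q_j\Delta y^i_j\ge\omega-\omega_{ij}$. Take a station $j$ at which $\omega$ is attained, and let $d=\min_id_{ij}$. Summing over the companies gives $q_j\Delta\sigma_j\ge-\sum_i(d_{ij}-d)\ge-d$. Thus $\omega=d+q_j\Delta\sigma_j\ge0$.
\end{proof}

\subsection{Decentralized computation of the tariff}
Each station has a scalar state that determines both its tariff and the imbalance that it tolerates.

\begin{definition}[Tiered controller]
Fix thresholds $\theta_1\le\dots\le\theta_K$ and let $T=2K-1$. The state $t_j\in[0,T]$ determines the price $p_j$, the fee $\varphi_j$ and a set point $s_j$ by linear interpolation between the values
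\[
(p_j,\varphi_j,s_j)=\begin{cases}(0,\ (l-1)F,\ \theta_l)&\text{at }t_j=2l-2,\\ (\pmax,\ (l-1)F,\ \theta_l)&\text{at }t_j=2l-1,\end{cases}\qquad l=1,\dots,K .
\]
Let $z(t)$ and $s(t)$ be the resulting imbalance and set points. Starting from $t=0$, the controller repeats
\begin{equation}\label{eq:ctrl}
t\leftarrow\Pi\big(\Psi(t)\big),\qquad\Psi(t)=t+\gamma\big(z(t)-s(t)\big),\qquad\gamma=\frac1{F/q_{\min}+\theta_K-\theta_1},
\end{equation}
where $\Pi$ clips every coordinate to $[0,T]$.
\end{definition}

All these tariffs are admissible, and each station uses only its own load. We call a state \emph{$\varepsilon$-settled} if there is a vector $\xi$ with $\norm{\xi}_1\le\varepsilon$ such that
\begin{equation}\label{eq:settled}
z_j+\xi_j\ge s_j\ \text{ whenever }t_j>0,\qquad z_j+\xi_j\le s_j\ \text{ whenever }t_j<T .
\end{equation}

To obtain logarithmic dependence on the accuracy, we use the following recent result~\cite{l1a,l1b}; polynomial query bounds were obtained earlier in~\cite{hlsw}. For an $\ell_1$-nonexpansive self-map of $[0,1]^m$, a point that is moved by at most $\varepsilon$ can be found deterministically with a number of evaluations, and additional time, polynomial in $m$ and $\log(1/\varepsilon)$.

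\begin{proposition}\label{prop:conv}
Under Assumption~\ref{as:1}, raising one state $t_j$ does not decrease $z_k$ for any $k\ne j$. The iteration~\eqref{eq:ctrl} converges to a $0$-settled state and reaches an $\varepsilon$-settled state within $\lceil mT/(\gamma\varepsilon)\rceil$ steps. An $\varepsilon$-settled state can also be found with a number of experiments polynomial in $m$ and $\log(2+T/(\gamma\varepsilon))$.
\end{proposition}
\begin{proof}
As $t_j$ increases, the vector of payments at $j$ grows at the rate $(\pmax r_{ij})_i$ or $(F-\pmax r_{ij})_i$. The first rate lies in $\mc D$ by Assumption~\ref{as:1}, and the second by~\eqref{eq:F}. Their entries are at most $F$. By Proposition~\ref{prop:subs}, raising $t_j$ by $h$ does not decrease any other load and decreases $z_j$ by at most $Fh/q_{\min}$.

The same step raises $s_j$ by an amount in $[0,(\theta_K-\theta_1)h]$ and preserves $z(\mc M)=0$. It therefore changes every coordinate of $\Psi$ by a nonnegative amount, and these amounts sum to at most $h$. Changing coordinates one at a time shows that $\Psi$, and hence $\Pi\circ\Psi$, is order-preserving and $\ell_1$-nonexpansive.

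Let $t'=\Pi(\Psi(t))$ and $\xi=(\Psi(t)-\Psi(t'))/\gamma$. Then $z(t')-s(t')+\xi=(\Psi(t)-t')/\gamma$, which has the signs required by~\eqref{eq:settled} at $t'$. Moreover, $\norm{\xi}_1\le\norm{t-t'}_1/\gamma$. So $t'$ is $\varepsilon$-settled whenever $\norm{t-t'}_1\le\gamma\varepsilon$.

The iterates from $0$ are nondecreasing and travel a total $\ell_1$-distance of at most $mT$. This proves the statements on~\eqref{eq:ctrl}. For the last statement, apply the cited fixed-point algorithm to $\Pi\circ\Psi$, rescaled to the unit cube.
\end{proof}

\subsection{Global optimality}
Define the total overload above a threshold $\theta$ by
\[
O_\theta(z)=\sum_j(z_j-\theta)^+=\max_{U\subseteq\mc M}\big(z(U)-\theta|U|\big).
\]
Minimizing it over the price band is a non-convex bi-level problem. A settled state matches the optimal values of $K$ such problems at once.

\begin{theorem}\label{th:main}
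Let Assumption~\ref{as:1} hold, and let $z$ be the imbalance at an $\varepsilon$-settled state. Then
\[
O_{\theta_l}(z)\le\min_{p\in[0,\pmax]^m}O_{\theta_l}\big(z(p,0)\big)+\varepsilon\qquad\text{for every }l=1,\dots,K .
\]
\end{theorem}
\begin{proof}
Let $t$ be the settled state, fix $l$ and $p$, and put $z^*=z(p,0)$. Let $t^*\in[2l-2,2l-1]^m$ be the state with prices $p$. Its fees are all equal, so $z(t^*)=z^*$. Define
\[
U=\{j:\ t_j>t^*_j\ \text{ or }\ t_j=T\}.
\]
We can pass from $t^*$ to $t$ by raising states in $U$ and lowering states outside $U$. A step of the first kind decreases no load outside $U$, and a step of the second kind increases no load in $U$. Since the total load is constant, $z(U)\le z^*(U)$.

For $j\in U$ we have $t_j>0$ and $s_j\ge\theta_l$, so~\eqref{eq:settled} gives $(z_j-\theta_l)^+\le z_j-\theta_l+|\xi_j|$. For $j\notin U$ we have $t_j<T$ and $s_j\le\theta_l$, so $(z_j-\theta_l)^+\le|\xi_j|$. Summing over all stations,
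\[
O_{\theta_l}(z)\le z(U)-\theta_l|U|+\varepsilon\le z^*(U)-\theta_l|U|+\varepsilon\le O_{\theta_l}(z^*)+\varepsilon .\qedhere
\]
\end{proof}

\subsection{Choice of the thresholds}
Fix a symmetric norm. For $1\le k\le m-1$, let $w^k$ be the vector whose first $k$ entries are $1/k$ and whose other entries are $-1/(m-k)$. Put
\[
\psi(k)=\frac1{\norm{w^k}},\qquad\alpha(k)=\frac{\psi(k)}{m-k},\qquad\beta(k)=\frac k{\psi(k)},
\]
and let $\psi(0)=\psi(m)=0$. For $1\le k\le m-1$ we have
\begin{equation}\label{eq:psi}
\tfrac12\le\psi(k)\le\min\{k,m-k\},\qquad\alpha(k)\beta(k)=\frac k{m-k}.
\end{equation}
Averaging a zero-sum vector $z$ over the permutations that preserve $U$ gives a permutation of $z(U)w^{|U|}$. Therefore
\begin{equation}\label{eq:lorenz}
z(U)\le\psi(|U|)\,\norm{z}\qquad\text{whenever }z(\mc M)=0 .
\end{equation}
Applying~\eqref{eq:lorenz} to the vectors $w^b$ and the sets $\{1,\dots,k\}$ shows that $\alpha$ and $\beta$ are nondecreasing. It follows that, for $1\le b\le m-1$, the affine function $\lambda_b(k)=k/\beta(b)+(m-k)\alpha(b)$ satisfies $\lambda_b\ge\psi$ on $\{0,\dots,m\}$. Bounding $\lambda_b(k)$ by twice its larger term gives
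\begin{equation}\label{eq:line}
\lambda_b(k)\le2\psi(k)\frac{\alpha(b)}{\alpha(k)}\quad(1\le k\le b),\qquad
\lambda_b(k)\le2\psi(k)\frac{\beta(k)}{\beta(b)}\quad(b\le k\le m-1).
\end{equation}
The following number governs both the upper and the lower bound for $K$ tiers.

\begin{definition}[Tier index]\label{def:rho}
The \emph{tier index} of the norm is
\[
\rho_K=\max\ \min_{1\le l\le K}\ \min\Big\{\frac{\alpha(b_l)}{\alpha(a_{l-1})},\ \frac{\beta(a_l)}{\beta(b_l)}\Big\},
\]
where the maximum is over integers $1\le a_0\le b_1\le a_1\le\dots\le b_K\le a_K\le m-1$.
\end{definition}

The product $\alpha\beta$ ranges from $1/(m-1)$ to $m-1$, and it grows by a factor of at least $\rho_K^{2K}$ along a maximizing sequence. Hence
\begin{equation}\label{eq:rhomax}
1\le\rho_K\le(m-1)^{1/(2K)} .
\end{equation}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:1}, efficient procedures achieve the following ratios.
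\begin{itemize}
\item[(a)] Ratio $m/\norm{\one}$ for every symmetric norm, without fees and in polynomial time. For $\ell_1$ this ratio is $1$.
\item[(b)] Ratio $32K\rho_K$ for every symmetric norm and every $K$.
\item[(c)] Ratio $1$ for $\ell_\infty$, if $K\ge2$.
\item[(d)] Ratio $1+3\eta$ for every symmetric norm and $0<\eta\le1$, if $K\ge2+2\lceil\log_{1+\eta}(m/\eta)\rceil$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $z^*$ be an imbalance attaining~\eqref{eq:opt}. In each case we choose thresholds, compute an $\varepsilon$-settled state by Proposition~\ref{prop:conv}, and bound its imbalance $z$. Additive errors of the form $\mathrm{poly}(m,K)\,\varepsilon$ are removed by rescaling $\varepsilon$. In (b) and (d) we need a number $\nu$ with $\OPT\le\nu\le2\,\OPT+\varepsilon$. Since $\OPT\le2N$, it suffices to try $\nu=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $4N$ and keep the best outcome.

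(a) Use the single threshold $0$. Zero-sum vectors satisfy $\norm{z}_1=2O_0(z)$, so Theorem~\ref{th:main} gives $\norm{z}\le\norm{z}_1\le\norm{z^*}_1+2\varepsilon$. Averaging $|z^*|$ over all permutations gives $\norm{z^*}_1\norm{\one}/m\le\norm{z^*}$. With explicit data, each experiment is a convex quadratic program in the fractional assignments, which is solvable in polynomial time~\cite{kozlov}.

(b) Write $\rho=\rho_K$. We first find at most $K$ points $b_l$ such that
\begin{equation}\label{eq:cover}
\min_l\lambda_{b_l}(k)\le8\rho\,\psi(k)\qquad(1\le k\le m-1).
\end{equation}
Start with $a_0=1$. Let $b_l$ be the least $b$ with $\alpha(b)>\rho\,\alpha(a_{l-1})$; if there is none, set $b_l=m-1$ and stop. Let $a_l$ be the least $a$ with $\beta(a)>\rho\,\beta(b_l)$; if there is none, stop. By Definition~\ref{def:rho}, the process stops before it defines $a_K$.

By~\eqref{eq:psi} and the monotonicity of $\beta$, consecutive values of $\alpha$ differ by a factor of at most $4$. Hence $\alpha(b_l)\le4\rho\,\alpha(k)$ for $a_{l-1}\le k\le b_l$. Also, $\beta(k)\le\rho\,\beta(b_l)$ for $b_l\le k<a_l$, and for all $k\ge b_l$ if $a_l$ is undefined. Now~\eqref{eq:line} gives~\eqref{eq:cover}.

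Take as thresholds the slopes of the lines $\nu\lambda_{b_l}$, in sorted order. If $\theta$ is the slope of $\nu\lambda_{b_l}$, then~\eqref{eq:lorenz} and $\psi\le\lambda_{b_l}$ give $O_\theta(z^*)\le\nu\lambda_{b_l}(0)$. By Theorem~\ref{th:main}, $z(U)\le g(|U|)$ for all $U$, where
\[
g(k)=\nu\min_l\lambda_{b_l}(k)+\varepsilon\quad(1\le k\le m-1),\qquad g(0)=g(m)=0 .
\]
The minimum of the lines has at most $K-1$ breakpoints in $[1,m-1]$. Let $I$ consist of their floors and ceilings together with $1$ and $m-1$. Then $|I|\le2K$, and $g$ is affine between consecutive points of $I\cup\{0,m\}$.

The vector $\bar z=\sum_{k\in I}g(k)w^k$ is nonincreasing and sums to zero. Its partial sums are concave in the number of terms and are at least $g$ on $I\cup\{0,m\}$, hence everywhere. So $\bar z$ majorizes $z$, and
\[
\norm{z}\le\norm{\bar z}\le\sum_{k\in I}\frac{g(k)}{\psi(k)}\le2K(8\rho\nu+2\varepsilon).
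\]

(c) For $\tau\ge0$ and zero-sum $z$, we have $\sum_j(|z_j|-\tau)^+=O_\tau(z)+O_{-\tau}(z)-m\tau$. If both $\tau$ and $-\tau$ are thresholds, Theorem~\ref{th:main} thus gives
\begin{equation}\label{eq:two}
\sum_j(|z_j|-\tau)^+\le\sum_j(|z^*_j|-\tau)^++2\varepsilon .
\end{equation}
With the thresholds $\pm\tau$, the test $\norm{z}_\infty\le\tau+2\varepsilon$ therefore succeeds whenever $\tau\ge\OPT$. Bisection on $[0,2N]$ finds a successful $\tau\le\OPT+\varepsilon$.

(d) Use the thresholds $\pm\tau_l$, where $\tau_l=(1+\eta)^l\eta\nu/m$ and $0\le l\le\lceil\log_{1+\eta}(m/\eta)\rceil$. The largest one is at least $\nu\ge\norm{z^*}_\infty$. For any $\tau\ge\tau_0$, applying~\eqref{eq:two} to the largest $\tau_l\le\tau$ gives
\[
\sum_j(|z_j|-\tau)^+\le\sum_j\big((1+\eta)|z^*_j|-\tau\big)^++2\varepsilon .
\]
The sum of the $k$ largest entries of a nonnegative vector $x$ is $\min_{\tau\ge0}\big(k\tau+\sum_j(x_j-\tau)^+\big)$. Restricting to $\tau\ge\tau_0$ increases this minimum by at most $k\tau_0$. Hence $|z|$ is weakly majorized by $(1+\eta)|z^*|+(\tau_0+2\varepsilon)\one$, and $\norm{z}\le(1+\eta)\OPT+\eta\nu+2m\varepsilon$.
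\end{proof}

\section{Price control -- lower bounds}\label{sec:limits}

All instances in this section have exact reachability sets and $\pmax=1$.

\subsection{Heterogeneous energy demands}
We first show that the constant in Assumption~\ref{as:1} cannot be increased.

\begin{theorem}\label{th:hetero}
Fix $m_c\ge2$ and a rational $\kappa>m_c/(m_c-1)$. Without fees, it is NP-hard to find prices with $\norm{z}_1\le\OPT+1$, where $\OPT$ refers to $\ell_1$, even if $\max_ir_{ij}\le\kappa\min_ir_{ij}$ at every station.
\end{theorem}
\begin{proof}
We reduce from set splitting, which is NP-complete~\cite{garey}. Given a family $\mc E$ of subsets of $\mc V$, it asks for a partition $\mc V=\mc V_0\cup\mc V_1$ such that every member of $\mc E$ meets both parts. Number the companies $0,\dots,n$, where $n=m_c-1$, and put
\[
\eta=\frac19\Big(\frac n{n+1}-\frac1\kappa\Big)>0,\qquad\Lambda=\lceil3|\mc E|/\eta\rceil .
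\]
The stations are $\mc V\cup\{X,Y,Z\}$. For each $e\in\mc E$, companies $0$ and $1$ each have one \emph{test} vehicle that reaches $e\cup\{X\}$. For each $v\in\mc V$, every company $i\ge1$ has $\Lambda$ \emph{bulk} vehicles that reach $\{v,Y\}$. Let $\bar N$ be the total number of test and bulk vehicles. Company $0$ has another $|\mc V|\bar N$ vehicles that reach only $Z$. The target is $0$ at $X$ and $Z$, and $\bar N$ elsewhere. Only $X$ and $Z$ can exceed their targets, so $\norm{z}_1=2|\mc V|\bar N+2\sigma_X$.

At $v\in\mc V$, set $q_v=1/\Lambda$, $r_{0v}=1$ and $r_{iv}=\kappa$ for $i\ge1$. At the other three stations, set $q_j=\eta/(4\bar N)$ and $r_{ij}=\eta/2$. All $c_{ij}$ are zero except
\[
c_{0X}=n-2\eta,\qquad c_{1X}=n+1+2\eta,\qquad c_{iY}=n+1+4\eta\quad(i\ge1).
\]
Then $\mu_{ij}\in c_{ij}+[0,\eta]$ for $j\in\{X,Y\}$. Let $u_{iv}\in[0,1]$ be the bulk load of company $i$ at $v$ divided by $\Lambda$, and let $u_v=\sum_iu_{iv}$. The test vehicles add at most $3|\mc E|/\Lambda\le\eta$ to a marginal cost at $v$, so
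\[
\mu_{0v}\in u_v+p_v+[0,\eta],\qquad\mu_{iv}\in u_v+u_{iv}+\kappa p_v+[0,\eta]\quad(i\ge1).
\]

Suppose that a splitting exists. Set $p_v=0$ on $\mc V_1$ and $p_v=1/\kappa$ on $\mc V_0$. For $v\in\mc V_1$ we get $\mu_{1v}\le n+1+\eta<\mu_{1X}$. For $v\in\mc V_0$ with $u_v>0$, some company has $u_{iv}\ge u_v/n$ and $\mu_{iv}\le\mu_{iY}$. This gives $u_v\le n^2/(n+1)+5\eta$, which also holds if $u_v=0$. Therefore
\[
\mu_{0v}\le\frac{n^2}{n+1}+\frac1\kappa+6\eta=n-3\eta<\mu_{0X}.
\]
Every test vehicle has a reachable station that is strictly better than $X$, so $\sigma_X=0$.

Conversely, take any prices, and suppose that a test vehicle of company $1$ puts positive load on $v$. Then $\mu_{1v}\le\mu_{1X}<\mu_{1Y}$, so $u_{1v}=1$. For $i\ge2$ we then have $y^i_v\le y^1_v$, hence $\mu_{iv}\le\mu_{1v}<\mu_{iY}$ and $u_{iv}=1$. Thus $\mu_{0v}\ge n>\mu_{0X}$, and no test vehicle of company $0$ uses $v$. If $\sigma_X<1$, every test vehicle uses some station in $\mc V$. The stations in $\mc V$ used by company $0$ and the remaining ones then form a splitting.

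So $\OPT=2|\mc V|\bar N$ if a splitting exists, and $\OPT\ge2|\mc V|\bar N+2$ otherwise.
\end{proof}

\subsection{One tier and full information}
From now on there is one company, whose index we drop, and $r_j=1$ for all $j$. Assumption~\ref{as:1} then holds and $F=1$. A tariff acts only through $\pi=p+\varphi\in[0,1+\Phi]^m$, and $\mu_j=2q_j\sigma_j+c_j+\pi_j$. The next theorem matches Theorem~\ref{th:upper}(a).

\begin{theorem}\label{th:np}
There is an absolute constant $c>0$ such that, for every fixed rational budget $\Phi<F$ and every family of symmetric norms, achieving ratio $c\,m/\norm{\one}$ is NP-hard. This holds for one company, a feasible integer target, and vehicles that reach at most three stations.
\end{theorem}
\begin{proof}
For some $\delta_0>0$, the following is NP-hard~\cite{berman}: given an integer $k$ and a graph with $n$ vertices and maximum degree three, distinguish a minimum vertex cover of size at most $k$ from one of size greater than $k+\delta_0n$.

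The stations are the vertices together with $X$ and $Y$, so $m=n+2$. Each edge $uv$ has a vehicle that reaches $\{X,u,v\}$, and each vertex $v$ has a vehicle that reaches $\{v,Y\}$. The target is the load obtained by sending every edge vehicle to an endpoint, $k$ arbitrary vertex vehicles to their vertices, and the others to $Y$. Thus $\hat N_X=0$ and $\hat N_Y=n-k$. At most four vehicles reach a vertex $v$, so $|z_v|\le4$ always. With $\eta=(1-\Phi)/4$, set
\[
q_j=\frac\eta{4N},\qquad c_X=0,\qquad c_v=1-\eta,\qquad c_Y=2-2\eta .
\]
Then $\mu_j\in c_j+\pi_j+[0,\eta/2]$.

Suppose that $C$ is a vertex cover of size $k$. Set the price to $0$ on $C\cup\{Y\}$ and to $1$ elsewhere, without fees. Then $\mu_v<\min\{\mu_X,\mu_Y\}$ for $v\in C$, and $\mu_v>\mu_Y$ for $v\notin C$. Hence $z_X=z_Y=0$ and $\OPT\le4\norm{\one}$.

Now suppose that every cover has more than $k+\delta_0n$ vertices, and take any admissible tariff. Then $\mu_X\le1+\Phi+\eta/2<2-2\eta\le\mu_Y$. Let $C$ be the set of vertices that receive positive load from an edge vehicle. For $v\in C$ we have $\mu_v\le\mu_X<\mu_Y$, so the vehicle of $v$ stays at $v$. This gives $z_Y\le k-|C|$. The vehicle of every edge not covered by $C$ is at $X$, and there are more than $k+\delta_0n-|C|$ such edges. Therefore $z_X-z_Y>\delta_0n$ and $\norm{z}_\infty>\delta_0n/2$.

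In the first case, a procedure with the stated ratio and $\varepsilon=1$ returns $\norm{z}_\infty\le4cm+1$. For $c=\delta_0/10$ and large $n$, this distinguishes the two cases.
\end{proof}

\subsection{Several tiers and private reach}
We now match Theorem~\ref{th:upper}(b). As in~\cite{source}, the government may know all cost parameters, while the reachability sets are private.

\begin{theorem}\label{th:query}
There is an absolute constant $c>0$ with the following property. Fix a symmetric norm and a budget $\Phi\ge0$. Let $K=1+\lfloor\Phi\rfloor$ and $\delta=K-\Phi$, and suppose that $\rho_K\ge12$. Consider any randomized procedure that knows all data except the reachability sets, makes at most $n$ experiments, and returns an admissible tariff. There is an instance with one company, $m^4$ vehicles, $F=1$ and $1/q_{\min}\le16Km^2/\delta$ on which the returned tariff satisfies
\[
\norm{z}\ \ge\ m^2\ \ge\ \frac{\rho_K}{6K}\,\OPT
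\]
with probability at least $1-(n+1)K\exp(-c\,\delta^2\rho_K/K^4)$.
\end{theorem}
\begin{proof}
We build a reference instance in which a small imbalance requires a tariff spread close to $K+1$. We then add $K$ hidden constraints. They make a spread of $1$ sufficient, but an experiment is very unlikely to reveal them.

\emph{Step 1: The instances.} Write $\rho=\rho_K$ and take a maximizing sequence in Definition~\ref{def:rho}. It is strictly increasing because $\rho>1$. Let $P_l=\{1,\dots,a_l\}$ for $0\le l\le K$. Partition the stations into layers
\[
L_0=P_0,\qquad L_l=P_l\setminus P_{l-1}\quad(1\le l\le K),\qquad L_{K+1}=\mc M\setminus P_K .
\]
For $1\le l\le K$, let $S_l$ be a uniformly random subset of $L_l$ of size $b_l-a_{l-1}$, and put $H_l=P_{l-1}\cup S_l$. Then $|H_l|=b_l$ and
\[
P_0\subset H_1\subset P_1\subset\dots\subset H_K\subset P_K .
\]
With $\Lambda=m^2$, define
\[
A_l=\lceil\Lambda\psi(a_l)\rceil,\qquad G_l=\frac{\Lambda\psi(b_l)}\rho,\qquad B_l=\lceil5G_l\rceil,\qquad n_l=\min\{b_l,m-b_l\}.
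\]
By~\eqref{eq:psi} and~\eqref{eq:rhomax}, we have $A_l\le2\Lambda\psi(a_l)$ and $1\le G_l/n_l\le\Lambda/\rho$. The choice of the sequence also gives $\rho/(m-1)\le b_l/(m-b_l)\le(m-1)/\rho$, so $n_l\ge\rho/2$.

The target is $m^3$ at every station. The \emph{reference instance} allows the nonnegative loads of total $m^4$ with $z(P_l)\le A_l$ for $0\le l\le K$. The \emph{planted instance} also requires $z(H_l)\le B_l$ for $1\le l\le K$.

Both are exact reachability sets. Indeed, each is given by constraints $\sigma(C_k)\le M_k$ on a strictly increasing chain of proper subsets $C_1\subset\dots\subset C_R$. Since $0<A_l,B_l<m^3$, the integers $M_k$ increase and are less than $m^4$. Put $C_0=\emptyset$, $M_0=0$ and $M_{R+1}=m^4$. For $0\le k\le R$, create $M_{k+1}-M_k$ vehicles that reach $\mc M\setminus C_k$. The inequalities in~\eqref{eq:hall} then reduce to those on the chain.

The two instances have the same costs. Let $h_0=h_{K+1}=\Lambda$, and let $h_l=\lceil6G_l/n_l\rceil\le7G_l/n_l\le\Lambda$ for $1\le l\le K$. Put $\eta=1/\lceil(2K+5)/\delta\rceil$, so that $\delta/(8K)\le\eta\le1/7$. For $j\in L_l$, set $q_j=\eta/(2h_l)$ and choose $c_j$ so that
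\begin{equation}\label{eq:muhard}
\mu_j=\eta\,z_j/h_l+l(1-2\eta)+\pi_j .
\end{equation}
These data do not depend on the sets $S_l$.

\emph{Step 2: Every planted instance has $\OPT\le6K\Lambda/\rho$.} Put $H_0=\emptyset$ and $H_{K+1}=\mc M$, with $b_0=0$, $b_{K+1}=m$, and $G_l=B_l=0$ for $l\in\{0,K+1\}$. Let $z^*$ be constant on each block $H_{l+1}\setminus H_l$, with $z^*(H_l)=B_l$ for all $l$. Define $z^\circ$ in the same way with $5G_l$ in place of $B_l$. Then $\norm{z^*-z^\circ}_\infty\le1$ and $\norm{z^*-z^\circ}_1\le K+1$.

On block $l$, the value of $z^\circ$ is $\zeta_l=5(G_{l+1}-G_l)/(b_{l+1}-b_l)$. The ratio $G_l/b_l$ is nonincreasing in $l$, and $G_l/(m-b_l)$ is nondecreasing. Therefore
\begin{equation}\label{eq:slope}
-\frac{5G_l}{m-b_l}\le\zeta_l\le\frac{5G_{l+1}}{b_{l+1}}\qquad(0\le l\le K).
\end{equation}
If the stations are reordered so that the $H_l$ are initial segments, this gives $|z^\circ|\le\sum_{l=1}^K5G_l|w^{b_l}|$ coordinatewise. Hence
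\[
\norm{z^*}\le5K\Lambda/\rho+K+1\le6K\Lambda/\rho .
\]
By~\eqref{eq:slope} and the same monotonicity, $|\zeta_{l-1}|$ and $|\zeta_l|$ are at most $5G_l/n_l$ for $1\le l\le K$. It follows that $|z^*_j|\le h_l$ for $j\in L_l$, including the two outer layers.

The vector $z^*$ is feasible. Its loads are positive, and it meets the hidden constraints with equality. The value $z^*(P_l)$ interpolates linearly between $(b_l,B_l)$ and $(b_{l+1},B_{l+1})$ at $a_l$. Since $\psi\le\lambda_{a_l}$ and $\lambda_{a_l}(a_l)=2\psi(a_l)$,
\[
z^*(P_l)\le10\Lambda\psi(a_l)/\rho+1\le A_l ,
\]
where we used $m>\rho\ge12$.

It remains to implement $z^*$. With $S_0=\emptyset$ and $S_{K+1}=L_{K+1}$, set
\[
p_j=\begin{cases}\eta-\eta z^*_j/h_l,&j\in S_l,\\ 1-\eta-\eta z^*_j/h_l,&j\in L_l\setminus S_l,\end{cases}
\]
and charge no fees. These prices lie in $[0,1]$. By~\eqref{eq:muhard}, the marginal cost at $z^*$ equals $l(1-2\eta)+1-\eta$ on the whole block $H_{l+1}\setminus H_l=(L_l\setminus S_l)\cup S_{l+1}$. For every feasible $z$, summation by parts gives
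\[
\sum_j\mu_j(z_j-z^*_j)=(1-2\eta)\sum_{l=1}^K\big(B_l-z(H_l)\big)\ge0 .
\]
So $z^*$ is the company's response to $p$.

\emph{Step 3: In the reference instance, every admissible tariff has $\norm{z}\ge\Lambda$.} Suppose that $\norm{z}<\Lambda$. Then $|z_j|<\Lambda$ for all $j$, so all loads are positive. By~\eqref{eq:lorenz}, no constraint $z(P_l)\le A_l$ is tight. The company can thus move load from a station $k\in L_{K+1}$ to a station $j\in L_0$, and optimality requires $\mu_k\le\mu_j$. By~\eqref{eq:muhard},
\[
(K+1)(1-2\eta)-\eta\le1+\Phi+\eta .
\]
This says $\delta\le(2K+4)\eta$, contrary to the choice of $\eta$.

\emph{Step 4: A fixed tariff rarely distinguishes the instances.} Fix an admissible tariff, and let $z$ be the response in the reference instance. The planted feasible set is contained in the reference one. So if $z$ satisfies the hidden constraints, it is also the response in the planted instance.

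For $1\le l\le K$,
\begin{align*}
\mathbb E\,z(H_l)&=\frac{a_l-b_l}{a_l-a_{l-1}}\,z(P_{l-1})+\frac{b_l-a_{l-1}}{a_l-a_{l-1}}\,z(P_l)
\le\frac{m-b_l}{m-a_{l-1}}\,A_{l-1}+\frac{b_l}{a_l}\,A_l\\
&\le2\Lambda\Big((m-b_l)\,\alpha(a_{l-1})+\frac{b_l}{\beta(a_l)}\Big)\le4G_l ,
\end{align*}
where the last step uses Definition~\ref{def:rho}. A violation of the hidden constraint thus requires $z(H_l)$ to exceed its mean by at least $G_l$.

If $j,k\in L_l$ and $z_j>z_k$, then load can be moved from $j$ to $k$ in the reference instance, so $\mu_j\le\mu_k$. The values of $z$ on $L_l$ therefore lie in an interval of length
\[
D_l=\frac{(1+\Phi)h_l}\eta\le\frac{112K^2G_l}{\delta\,n_l}.
\]
Hoeffding's inequality for sampling without replacement~\cite{hoeffding} states that a sum of $s$ samples from an interval of length $D$ exceeds its mean by at least $G$ with probability at most $\exp(-2G^2/(sD^2))$. The same bound holds for the lower tail. Apply it to the smaller of $S_l$ and $L_l\setminus S_l$, which has at most $n_l$ elements. With $c=112^{-2}$,
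\[
\Pr\big[z(H_l)>B_l\big]\le\exp\Big(-\frac{2G_l^2}{n_lD_l^2}\Big)\le\exp\big(-c\,\delta^2\rho/K^4\big).
\]

\emph{Step 5: Conclusion.} Fix the random bits of the procedure and run it on the reference instance. Its experiments and its output form at most $n+1$ tariffs that do not depend on the sets $S_l$. By Step 4 and a union bound, with the stated probability all of them get the same response in the planted instance. In that event the two runs coincide, and Step 3 gives $\norm{z}\ge\Lambda$. Averaging over the random bits shows that some fixed planted instance has this property with the stated probability. Step 2 bounds its optimum.
\end{proof}

\begin{remark}
Theorem~\ref{th:query} also covers feedback policies of reverse Stackelberg type whose total payment is a convex differentiable function of the allocation, with gradient in $[0,1+\Phi]^m$. The reference response to such a policy is also the response to the fixed tariff given by the gradient at that point. Steps 3--5 therefore apply unchanged.
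\end{remark}

\section{Case study -- the quadratic objective}\label{sec:case}

We now return to the objective of~\cite{source}. A ratio $R$ in the Euclidean norm corresponds to a ratio $R^2$ for $J_G=\frac12\norm{z}_2^2$, again with an arbitrarily small additive error.

\begin{theorem}\label{th:quad}
Let $J_G=\frac12\norm{z}_2^2$, and consider instances with exact reachability sets that satisfy Assumption~\ref{as:1}. All ratios are for $J_G$ and are taken against the best fee-free prices in $[0,\pmax]^m$.
\begin{itemize}
\item[(a)] Without fees, ratio $m$ is achievable in polynomial time. Ratio $cm$ is NP-hard for an absolute constant $c>0$.
\item[(b)] Fix $\Phi/F$, and let $K=1+\lfloor\Phi/F\rfloor$. If the reachability sets are private, the best ratio achieved by an efficient procedure is $\Theta(m^{1/K})$.
\item[(c)] If the reachability sets are private, $O(\log m)$ tiers suffice for an efficient procedure with a constant ratio, and $\Omega(\log m/\log\log m)$ tiers are necessary.
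\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{th:upper}(a) and~\ref{th:np}, since $m/\norm{\one}_2=\sqrt m$.

For the Euclidean norm, $\psi(k)=\sqrt{k(m-k)/m}$. Both $\alpha$ and $\beta$ are therefore constant multiples of $\chi(k)=\sqrt{k/(m-k)}$. Consecutive values of $\chi$ differ by a factor of at most $2$, and $\chi(m-1)/\chi(1)=m-1$. Let $R=(m-1)^{1/(2K)}$. For $0\le s\le2K$, take the least $k_s$ with $\chi(k_s)\ge R^s\chi(1)$. Then $\chi(k_{s+1})/\chi(k_s)\ge R/2$. Together with~\eqref{eq:rhomax}, this gives
\[
\tfrac12(m-1)^{1/(2K)}\le\rho_K\le(m-1)^{1/(2K)} .
\]
On the instances of Theorem~\ref{th:query}, an efficient procedure with $\varepsilon=1$ makes polynomially many experiments in $m$. For a fixed budget, the probability bound in that theorem then tends to one. With Theorem~\ref{th:upper}(b), this proves (b).

Sufficiency in (c) is Theorem~\ref{th:upper}(d) with $\eta=1$. For necessity, round the budget up to an integer, which adds at most one tier and gives $\delta=1$. If $K\le\ln m/(12\ln\ln m)$, then $\rho_K=\Omega(\ln^6m)$. Hence $\rho_K/K$ is unbounded and $\rho_K/K^4=\Omega(\ln^2m)$, so Theorem~\ref{th:query} excludes a constant ratio.
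\end{proof}

\begin{remark}
For a general diagonal $A_G$, the upper bounds hold after multiplication by the condition number of $A_G$. Some dependence on the weights is unavoidable. In the proof of Theorem~\ref{th:np}, give $X$ and $Y$ weight $1$ and the vertices weight $2^{-m}$. The two cases then have optimal values at most $8n2^{-m}$ and at least $\delta_0^2n^2/8$. So, without fees, every ratio polynomial in $m$ is NP-hard for arbitrary weights.
\end{remark}

Table~\ref{tab:1} compares the quadratic objective with the two other common measures of imbalance.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Ratios against the best fee-free prices, under Assumption~\ref{as:1}}
\label{tab:1}
\begin{tabular}{l|c|c}
Objective & No fees, polynomial time & Fixed budget with $K\ge2$, efficient procedures\\ \hline
Total imbalance $\norm{z}_1$ & $1$ & at most $1$\\
Quadratic imbalance $\norm{z}_2^2$ & $\Theta(m)$, unless $\mathrm P=\mathrm{NP}$ & $\Theta(m^{1/K})$, for private reach\\
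Largest deviation $\norm{z}_\infty$ & $\Theta(m)$, unless $\mathrm P=\mathrm{NP}$ & at most $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

When energy demands differ between companies by a factor of at most $m_c/(m_c-1)$, local price adjustment finds globally optimal capped prices for the total imbalance. Beyond that factor the problem is NP-hard. Within it, and for the unweighted quadratic objective, settled states of the tiered controller attain the best possible order of approximation for every fixed fee budget, as long as the fleets' reach is private. The exponent improves only when the budget crosses a multiple of the fee step.

Two questions remain open. For $K\ge2$, our lower bound concerns information, and it does not determine the best polynomial-time ratio when the fleets disclose their reach. We also do not know which approximation guarantees survive when Assumption~\ref{as:1} fails.

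\end{document}
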